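\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathrm{Gap}}

\begin{document}

\title{Greedy Is Optimal Below Quadratic Time for Strong Independent Sets: Designs, Reductions, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
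\maketitle

\begin{abstract}
We determine how well a maximum strong independent set, or equivalently a maximum set packing, can be approximated in subquadratic time. For a hypergraph with $N$ vertices, $M$ blocks, and maximum degree $\Delta$, the minimum-degree greedy rule has ratio $\min\{\Delta,\sqrt M\}$ and runs in linear time. We prove that, under the Strong Exponential Time Hypothesis, no algorithm running in time $N^{2-\eps}M^{O(1)}$ can distinguish optimum $1$ from optimum above $(1-\eps)\max\{\Delta,\sqrt M\}$. This holds even for $\Delta$-dimensional matching. Both greedy guarantees are therefore optimal, including their leading constants. The exponent $2$ is also optimal, since a quadratic search improves both constants. Under the nondeterministic form of the hypothesis, the factor $\Delta$ is optimal for all upper-bound certificates that can be checked in such time. For multi-pass streaming algorithms we prove the corresponding bound unconditionally. The reduction is deterministic and algebraic. One ingredient is an explicit strength-two covering array with $s$ symbols, $(1+o(1))s^2$ rows, and any fixed power of $s$ as its number of columns.
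\end{abstract}

\noindent\textbf{ACM CCS:} Theory of computation---Problems, reductions and completeness; Packing and covering problems. Mathematics of computing---Hypergraphs.

\section{Introduction}

Given a family of blocks, the maximum strong independent set problem asks for as many vertices as possible, no two of which share a block. Replacing each vertex by the set of blocks that contain it turns the problem into set packing. The maximum vertex degree $\Delta$ becomes the maximum set size, and the number $M$ of blocks becomes the size of the ground set.

Our starting point is the work of Wu and Cong \cite{wucong} on document deduplication. There each band of a hashing scheme partitions the documents into buckets, and the retained documents must form a strong independent set. The number $N$ of vertices is in the billions, so examining all pairs is out of the question. Wu and Cong select vertices greedily in order of degree and bound the optimum by certificates read from the incidence lists. They ask for sharper worst-case guarantees. Behind this lies a more general question: can \emph{any} algorithm or certificate that is fast enough for such inputs guarantee more than greedy does?

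The question also arises outside deduplication. Greedy gives the ratio $\sqrt M$ for auctions with single-minded bidders \cite{los}, and maximal solutions give the ratio $\Delta$ for dynamic hypergraph matching \cite{as}.

This paper answers the question in the negative. Assume the Strong Exponential Time Hypothesis (SETH) and fix $\eps>0$. We show that no algorithm running in time $N^{2-\eps}M^{O(1)}$ distinguishes
\[
\text{optimum}=1
\qquad\text{from}\qquad
\text{optimum}>(1-\eps)\max\{\Delta,\sqrt M\},
\]
even when the blocks come from $\Delta$ bands (Theorem~\ref{thm:time}). Under the nondeterministic version of SETH, no certificate checkable in this time improves on the factor $\Delta$ of a simple covering certificate by a constant factor (Theorem~\ref{thm:cert}). For streaming algorithms, the same gap forces the product of passes and memory to be at least $N^{1-\eps}$, with no hypothesis (Theorem~\ref{thm:stream}). In all three results $\Delta$ is an arbitrarily small power of $N$. Some growth of $\Delta$ is necessary, because local search reaches the ratio $\Delta/2+1$ in time roughly $N\cdot\min\{N,2^\Delta\}$ (Proposition~\ref{prop:exchange}).

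The difficulty is that a gap of $(1-\eps)\Delta$ leaves almost no room for redundancy. In our instances with optimum $1$, every two vertices share a block, yet the average pair shares at most $1+\eps$ blocks. We spend nearly all the bands on a single linear condition that most pairs violate. A new design enforces this condition with almost no waste. A Boolean formula then has to be checked only on the few remaining pairs, and a decomposition of polynomials into functions of shifted sums makes that check cheap.

Earlier work mainly concerns polynomial time for fixed $\Delta$. Local search gives ratios close to $\Delta/2$ \cite{hs} and $(\Delta+1)/3$ \cite{cygan}. Hardness of order $\Delta/\log\Delta$ \cite{hss} was raised to about $\Delta/12$ \cite{lst}, and recently to leading coefficient $1/4$ \cite{almosttight}. An algorithm matching the hardness, with an exponent that depends on $\Delta$, appears in \cite{settling}. Gaps close to $\Delta$ were known for particular linear relaxations \cite{furedi,chanlau}. To our knowledge, no earlier result excluded a linear-time algorithm with ratio $\Delta/3$.

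Our proofs borrow three ideas. Splitting an assignment into two parts and guessing partial counts of violated clauses follow Williams \cite{williams}. Encoding data as a line that any two parties can recover is the idea of Shamir's secret sharing \cite{shamir}. Reducing multiparty disjointness to set packing through qualitatively independent partitions is due to Nisan \cite{nisan}. Many fine-grained inapproximability results use distributed PCPs \cite{arw}, but ours does not.

\begin{table}[t]
\centering
\caption{Lower bounds on approximating strong independent sets, or set packings.}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.22\textwidth}>{\raggedright\arraybackslash}p{0.30\textwidth}>{\raggedright\arraybackslash}p{0.23\textwidth}>{\raggedright\arraybackslash}p{0.18\textwidth}@{}}
\toprule
Source & Methods covered & Factor & Assumption\\
\midrule
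NP-hardness \cite{almosttight} & Polynomial time & $(1/4-\eps)\Delta$ & $\mathrm{NP}\ne\mathrm{ZPP}$\\
\midrule
Integrality gaps \cite{furedi,chanlau} & Standard LP and Sherali--Adams relaxations & $\Delta-O(1)$ & None\\
\midrule
Communication \cite{nisan} & Protocols of polynomial cost & $M^{1/2-\eps}$ & None\\
\midrule
Theorem~\ref{thm:time} & Time $N^{2-\eps}M^{O(1)}$ & $(1-\eps)\max\{\Delta,\sqrt M\}$ & SETH\\
Theorem~\ref{thm:cert} & Certificates checked in that time & $(1-\eps)\Delta$ & Nondeterministic SETH\\
Theorem~\ref{thm:stream} & Passes $\times$ memory $<N^{1-\eps}$ & $(1-\eps)\max\{\Delta,\sqrt M\}$ & None\\
\bottomrule
\end{tabular}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares these bounds. A gap of $(1-\eps)\Delta$ is solvable in polynomial time, so NP-hardness cannot establish it. It is a barrier specific to fast algorithms.

\section{Problem Formulation and Preliminaries}

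Throughout, $\B=(B_1,\dots,B_M)$ is an indexed family of nonempty blocks with union $V$, and $N=|V|$. The degree $d(v)$ counts the blocks containing $v$. We put $\Delta=\max_v d(v)$ and $I=\sum_v d(v)$. The input consists of the incidence lists, which have $I\le N\Delta\le NM$ entries.

\begin{definition}[Conflicts and feasibility]
Two vertices \emph{conflict} if some block contains both. In particular, every vertex conflicts with itself. A set $R\subseteq V$ is \emph{feasible}, or strongly independent, if no two distinct members conflict. The largest size of a feasible set is $\alpha=\alpha(\B)$. An algorithm has \emph{ratio} $\rho$ if it returns a feasible set of size at least $\alpha/\rho$.
\end{definition}

\begin{definition}[Banded family]
A \emph{band} is a labeling of $V$. Its blocks are the nonempty classes of vertices with equal labels. A \emph{banded family} consists of the blocks of $\Delta$ bands.
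\end{definition}

In a banded family every vertex has degree exactly $\Delta$, and the problem is $\Delta$-dimensional matching.

The \emph{minimum-degree greedy rule} scans the vertices in nondecreasing order of degree. It keeps each vertex that conflicts with no vertex kept earlier, and it takes $O(I)$ time. The layered algorithm of \cite{wucong} is a version of this rule with particular tie-breaking. The following guarantees are classical \cite{hkt,los}.

\begin{proposition}[Greedy guarantees]
\label{prop:greedy}
The greedy output $R$ satisfies
\[
\alpha\le\sum_{v\in R}d(v)\le\Delta|R|
\qquad\text{and}\qquad
\alpha\le\sqrt{M|R|}.
\]
\end{proposition}

\begin{proof}
Charge each member of an optimal set to the first kept vertex that conflicts with it. Suppose $v$ receives $o_v$ charges. The charging vertices lie in different blocks through $v$, so $o_v\le d(v)$. This gives the first bound. None of them precedes $v$, so each has degree at least $d(v)\ge o_v$. No block contains two optimal vertices, and hence $\sum_v o_v^2\le M$. The second bound follows by Cauchy--Schwarz.
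\end{proof}

The blocks meeting $R$ cover $V$. They therefore certify an upper bound of at most $\Delta\alpha$, and this certificate can be checked in $O(I)$ time.

\begin{definition}[Gap problem]
For $0<\eps\le 1/2$, the input to $\Gap_\eps$ is a banded family with $\Delta\ge2$ that satisfies one of
\[
\alpha\le1,
\qquad
\alpha>(1-\eps)\max\{\Delta,\sqrt M\}.
\]
The task is to decide which.
\end{definition}

SETH \cite{ip} states that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$. Its nondeterministic version, NSETH \cite{nseth}, makes the same statement about nondeterministic algorithms for unsatisfiability. Formulas have no repeated clauses, so they have $n^{O(1)}$ clauses for fixed $k$.

\begin{example}[Running example: an affine plane]
\label{ex:plane}
Let $\K$ be a field of order $m$, and let $A\subseteq\K^2$. Read a pair $(\xi,\eta)\in A$ as an allowed line $a=\xi+\eta i$. The vertices are the points $(i,a)\in\K^2$. One band labels $(i,a)$ by $i$. For each $\eta\in\K$, another band computes $\xi=a-\eta i$. It gives the label $(0,\xi)$ if $(\xi,\eta)\notin A$, and the label $(1,i)$ otherwise.

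Two points avoid conflict exactly when they span an allowed line. Thus $\Delta=m+1$, while $\alpha=1$ if $A=\varnothing$ and $\alpha=m$ otherwise. This is the gap we want in terms of $\Delta$. However, $N=m^2$, so the instance is solvable in time $\Delta^{O(1)}$. We need to raise the dimension while keeping the number of bands close to $m$.
\end{example}

\section{Difference Covers with Almost No Redundancy}

This section constructs the design that accounts for nearly all the bands in our instances.

\begin{definition}[Difference cover]
Let $E$ be a finite abelian group, and let $\Phi$ be a finite set of \emph{words}. Maps $t_1,\dots,t_J:\Phi\to E$ form a \emph{difference cover} if
\[
\{t_j(\phi)-t_j(\psi):1\le j\le J\}=E
\qquad\text{for all distinct }\phi,\psi\in\Phi.
\]
\end{definition}

With at least two words, $J\ge|E|$ is necessary.

\begin{example}[Running example: the cost of taking products]
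The parallel classes of an affine plane correspond to the $s$ maps $\phi\mapsto x\phi$ on $\F_s$, one for each $x\in\F_s$. They form a difference cover with $s$ words. Applying them to each coordinate of $\F_s^K$ gives $s^K$ words but uses $Ks$ maps. The next theorem removes the factor $K$ when $s$ is large.
\end{example}

\begin{theorem}[Nearly perfect difference covers]
\label{thm:cover}
Let $u$ be a prime power, let $\kappa\ge1$, and put $q=u^\kappa$ and $s=q^2$. The additive group of $\F_s$ has a difference cover with $q^{\kappa+1}$ words and
\[
J\le\Bigl(1+\frac{3\kappa}{u}\Bigr)s .
\]
\end{theorem}

\begin{proof}
Identify the group with $\F_q^2$. Fix a basis $\beta_1,\dots,\beta_\kappa$ of $\F_q$ over $\F_u$. The words are the $\F_u$-affine maps $\phi:\F_q\to\F_q$. The values of such a map at $0,\beta_1,\dots,\beta_\kappa$ can be chosen freely and determine it. Hence there are $q^{\kappa+1}$ words.

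An \emph{axis line} is a set $\ell=e+\F_u\beta_\nu$ with $e\in\F_q$ and $1\le\nu\le\kappa$. There are $\kappa q/u$ axis lines. For $X\in\ell$ we have $(X-e)/\beta_\nu\in\F_u$, and therefore
\begin{equation}
\label{eq:restrict}
\phi(X)=\phi(e)+\frac{\phi(e+\beta_\nu)-\phi(e)}{\beta_\nu}\,(X-e).
\end{equation}
So there is a pair $D_\ell(\phi)=(\lambda,\lambda')\in\F_q^2$ with $\phi(X)=\lambda X-\lambda'$ on $\ell$. The pair is unique because $|\ell|\ge2$. By uniqueness, $D_\ell$ is additive in $\phi$.

For every $x\in\F_q$, take the following maps from words to $\F_q^2$:
\begin{enumerate}[label=(\alph*),itemsep=0.15em]
\item $\phi\mapsto x\,\phi(e)\,(1,e)$, for each $e\in\F_q$;
\item $\phi\mapsto x\,D_\ell(\phi)$, for each axis line $\ell$;
\item $\phi\mapsto x\,\phi(e)\,(0,1)$, for each $e\in\{0,\beta_1,\dots,\beta_\kappa\}$.
\end{enumerate}
Their number is
\[
q^2+\frac{\kappa q^2}{u}+(\kappa+1)q\le\Bigl(1+\frac{3\kappa}{u}\Bigr)q^2 .
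\]
All of them are additive. It therefore suffices to show that every nonzero word $\chi$ is sent onto every vector of $\F_q^2$ by some map.

The word $\chi$ is nonzero at one of $0,\beta_1,\dots,\beta_\kappa$, so the maps (c) produce all multiples of $(0,1)$. Every other vector is a multiple of $(1,e)$ for some $e$. If $\chi(e)\ne0$, the maps (a) produce all these multiples.

Suppose that $\chi(e)=0$. Since $\chi$ i\-s affine and nonzero, $\chi(e+\beta_\nu)\ne0$ for some $\nu$. Put $\lambda=\chi(e+\beta_\nu)/\beta_\nu$ and $\ell=e+\F_u\beta_\nu$. By \eqref{eq:restrict}, $\chi(X)=\lambda X-\lambda e$ on $\ell$. Thus $D_\ell(\chi)=\lambda(1,e)$ with $\lambda\ne0$, and the maps (b) produce all multiples of $(1,e)$.
\end{proof}

The saving comes from the maps (b). They are needed only when a difference of two words vanishes at $e$, and each axis line serves $u$ values of $e$ at once.

Theorem~\ref{thm:cover} can be restated in design-theoretic terms. A \emph{covering array of strength two} is a matrix over $s$ symbols in which every two columns contain all $s^2$ ordered pairs of symbols. Its columns are also called qualitatively independent partitions \cite{colbourn,gkv}. The standard product construction gives $s^K$ columns with about $Ks^2$ rows.

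\begin{corollary}[Covering arrays with polynomially many columns]
For fixed $K$ and $s\to\infty$, there are covering arrays of strength two with $s$ symbols, at least $s^K$ columns, and $(1+o(1))s^2$ rows.
\end{corollary}

\begin{proof}
Take an integer $\kappa\ge 2K$. Let $u$ be the least prime with $s':=u^{2\kappa}\ge s$. By the prime number theorem, $s'=(1+o(1))s$. Index the rows by pairs $(j,g)$ with $g\in\F_{s'}$, and put $t_j(\phi)+g$ in column $\phi$. This is a covering array on $s'$ symbols. Merge symbols until $s$ remain.
\end{proof}

\section{Reductions from Satisfiability}

The reduction passes through an algebraic problem, which we call a line system. We first turn line systems into block families, and then encode formulas as line systems.

\subsection{Line Systems and Their Block Families}

\begin{definition}[Line system]
Let $E\subseteq\K$ be finite fields with $|E|=s$ and $|\K|=m$. Let $\Sigma$ and $\Sigma'$ be $E$-subspaces of $\K$, of codimensions $c$ and $1$ respectively. A \emph{line system} in dimension $r$ consists of $\theta$ \emph{tests} $(L,A)$. In each test,
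\[
L:\K^r\to\K\ \text{ is $\K$-linear},\qquad L(\Sigma^r)\subseteq\Sigma',\qquad A\subseteq\K^2 .
\]
A \emph{solution} is a pair $(x,y)\in\K^r\times\Sigma^r$ such that $(L(x),L(y))\in A$ for every test.
\end{definition}

We view $(x,y)$ as the line $i\mapsto x+iy$, with slope $y$. Fix a line system, and suppose that the additive group of $E$ has a difference cover $t_1,\dots,t_J$ on a set $\Phi$ of at least $s^{cr}$ words. The subspace $\Sigma^r$ has $s^{cr}$ cosets in $\K^r$. Choose $\pi:\K^r\to\Phi$ so that
\[
\pi(a)=\pi(a')\quad\Longleftrightarrow\quad a-a'\in\Sigma^r .
\]
Choose also a set $\mathcal D$ of $(m-1)/(s-1)$ representatives for $\K^*/E^*$.

\begin{algorithm}[Block family of a line system]
\label{alg:family}
The vertices are the pairs $(i,a)\in\K\times\K^r$. There are three kinds of bands.
\begin{enumerate}[leftmargin=1.6em,itemsep=0.15em]
\item \textbf{Index band.} The label of $(i,a)$ is $i$.
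\item \textbf{Slope bands.} For each $\delta\in\mathcal D$ and each $j\le J$, the label of $(i,a)$ is
\[
i+\delta\, t_j\bigl(\pi(a/\delta)\bigr)\in\K .
\]
\item \textbf{Test bands.} For each test $(L,A)$ and each $\eta\in\Sigma'$, compute $\xi=L(a)-\eta i$. The label of $(i,a)$ is $(0,\xi)$ if $(\xi,\eta)\notin A$, and $(1,i)$ otherwise.
\end{enumerate}
\end{algorithm}

Put
\begin{equation}
\label{eq:rho}
\rho:=\frac{J}{s-1}+\frac{2\theta+1}{s}.
\end{equation}

\begin{theorem}[Gap of the block family]
\label{thm:family}
The family built by Algorithm~\ref{alg:family} satisfies
\[
N=m^{r+1},\qquad m\le\Delta\le\rho m,\qquad M\le\rho m^2 .
\]
It has $\alpha=m$ if the line system has a solution, and $\alpha=1$ otherwise.
\end{theorem}

\begin{proof}
The number of bands is
\[
\Delta=1+J\,\frac{m-1}{s-1}+\theta\,\frac ms .
\]
A test band has at most $2m$ blocks, and every other band has at most $m$. Since $J\ge s$ and $m\ge s$, the size bounds follow.

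Vertices with equal indices conflict in the index band, so $\alpha\le m$. Now let $(i,a)$ and $(i',a')$ have $i\ne i'$, and let $(x,y)$ be the line through them:
\[
y=\frac{a-a'}{i-i'},\qquad x=a-iy .
\]
We claim that the two vertices avoid conflict exactly when $(x,y)$ is a solution.

They share a label in the slope band $(\delta,j)$ if and only if
\begin{equation}
\label{eq:slope}
\frac{i-i'}{\delta}=t_j\bigl(\pi(a'/\delta)\bigr)-t_j\bigl(\pi(a/\delta)\bigr).
\end{equation}
The right side lies in $E$. So only the unique $\delta\in\mathcal D$ with $(i-i')/\delta\in E^*$ is relevant. For this $\delta$, the vector $(a-a')/\delta$ is an $E^*$-multiple of $y$. Hence the two words in \eqref{eq:slope} are equal exactly when $y\in\Sigma^r$. If they are equal, the right side is zero and \eqref{eq:slope} fails for every $j$. If they differ, the difference cover supplies a $j$ for which \eqref{eq:slope} holds. Thus the vertices conflict in a slope band exactly when $y\notin\Sigma^r$.

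Suppose now that $y\in\Sigma^r$, and fix a test $(L,A)$. In its band $\eta$, the two vertices compute
\[
L(x)+i\,(L(y)-\eta)\qquad\text{and}\qquad L(x)+i'\,(L(y)-\eta).
\]
These values agree only for $\eta=L(y)$. That band exists because $L(y)\in\Sigma'$, and in it both values equal $L(x)$. The labels $(1,i)$ and $(1,i')$ differ. So the vertices conflict in a band of this test exactly when $(L(x),L(y))\notin A$. This proves the claim.

If there is no solution, every two vertices conflict. If $(x,y)$ is a solution, the $m$ vertices $(i,x+iy)$ form a feasible set.
\end{proof}

\begin{example}[Running example: the cost of a test]
In Example~\ref{ex:plane} a single test uses $m$ bands, one for each slope. In Algorithm~\ref{alg:family} a test uses only $m/s$ bands, because the slope bands have already confined $L(y)$ to a hyperplane. By Theorem~\ref{thm:cover}, the slope bands number about $m$. So $\rho$ is close to $1$ whenever $s$ can be taken large with $c$, $r$, and $\theta$ fixed.
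\end{example}

\subsection{Decomposition into Shifted Sums}

A test sees only one linear combination of the $r$ coordinates, whereas a clause may involve variables from several coordinates. The following lemma resolves this.

Fix a prime $P$ and integers $r\ge2$ and $D,g,d\ge1$. A \emph{row} is a $g$-tuple $z=(z^1,\dots,z^g)$ of polynomials in $\F_P[T]$ of degree less than $d$. The \emph{shifted sums} of rows $z_0,\dots,z_{r-1}$ are
\begin{equation}
\label{eq:shift}
\sigma_h:=\sum_{b=0}^{r-1}T^{hb}z_b,\qquad 0\le h<r^D .
\end{equation}

\begin{lemma}[Shifted-sum decomposition]
\label{lem:shift}
Let $Q$ be a polynomial over $\F_P$, of total degree at most $D$, in the coefficients of the rows. There are polynomials $f_h$, each of degree at most $D$ in the coefficients of $\sigma_h$ alone, such that
\[
Q(z_0,\dots,z_{r-1})=\sum_{h<r^D}f_h(\sigma_h)
\]
for all rows. For fixed $r$, $D$, and $g$, they can be computed in time polynomial in $d$ and $\log P$.
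\end{lemma}

\begin{proof}
Constants can be absorbed in $f_0$. By linearity it suffices to treat a monomial of degree $e$, where $1\le e\le D$. Suppose its factors are taken from the components $\nu_1,\dots,\nu_e$ of their respective rows. Introduce indeterminates $T_1,\dots,T_e$. For $\mathbf b\in\{0,\dots,r-1\}^e$ and $h<r^e$, put
\[
Z_{\mathbf b}:=\prod_{l=1}^e z_{b_l}^{\nu_l}(T_l),
\qquad
Y_h:=\prod_{l=1}^e\sigma_h^{\nu_l}(T_l).
\]
The given monomial is a coefficient of one of the $Z_{\mathbf b}$. Expanding the product that defines $Y_h$ gives
\begin{equation}
\label{eq:vandermonde}
Y_h=\sum_{\mathbf b}\bigl(T_1^{b_1}\cdots T_e^{b_e}\bigr)^h\,Z_{\mathbf b}.
\end{equation}
The $r^e$ monomials $T_1^{b_1}\cdots T_e^{b_e}$ are distinct. Hence \eqref{eq:vandermonde} is a Vandermonde system with nonzero determinant over the integral domain $\F_P[T_1,\dots,T_e]$.

Regard \eqref{eq:vandermonde} as an $\F_P$-linear map $(Z_{\mathbf b})\mapsto(Y_h)$, defined on arbitrary tuples of polynomials of degree less than $d$ in each indeterminate. This map is injective, so it has an $\F_P$-linear left inverse. Every coefficient of every $Z_{\mathbf b}$ is therefore a fixed linear combination of coefficients of the $Y_h$. Each coefficient of $Y_h$ is a product of $e$ coefficients of $\sigma_h$, which gives the decomposition. The spaces involved have dimension $d^{O(1)}$, so Gaussian elimination finds the left inverse in polynomial time.
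\end{proof}

\begin{remark}[Why shifts are needed]
For two rows and $e=2$, the nodes of the Vandermonde system are $1,T_1,T_2,T_1T_2$. If the multiplier $T$ were a scalar, the two middle nodes would coincide. Only the sum $Z_{01}+Z_{10}$ could then be recovered, as in ordinary polarization. Shifts separate the two terms, and they lengthen a row by an amount independent of $d$.
\end{remark}

\subsection{Encoding a Formula}

\begin{theorem}[Reduction from counting violated clauses]
\label{thm:reduction}
Fix $k\ge1$, $r\ge2$, and $0<\eps\le1/2$. There is a deterministic algorithm that takes a $k$-CNF formula on $n$ variables and an integer $\tau$ between $0$ and the number of clauses. It chooses an integer $m$ with
\[
\frac{n}{2r}\le\log_2 m\le\Bigl(1+\frac1r\Bigr)\frac{n}{2r}+O(1).
\]
In time $m^{r+2}n^{O(1)}$, it outputs $n^{O(1)}$ banded families with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0.15em]
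\item Each family has $N=m^{r+1}$, $\;m\le\Delta\le(1+\eps)m$, and $M\le(1+\eps)m^2$.
\item Each family has $\alpha=1$ or $\alpha=m$.
\item Some family has $\alpha=m$ if and only if some assignment violates exactly $\tau$ clauses.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Constants.} Put $\mu=r\lceil\log_2(2r)\rceil$, and choose a prime $p$ with $r2^\mu<p\le 2r2^\mu$. Then $\log_2p\le(1+1/r)\mu$. Put
\[
D=k2^\mu,\qquad K=r^D,\qquad c=rK,\qquad\theta=K+r,\qquad\kappa=2cr .
\]
Let $u$ be a power of $p$, and let $s=u^{2\kappa}=p^w$. Theorem~\ref{thm:cover} gives a difference cover of $E=\F_s$ with at least $s^{\kappa/2}=s^{cr}$ words and $J\le(1+3\kappa/u)s$. Neither $\kappa$ nor $\theta$ depends on $u$. We can therefore take $u$ so large that \eqref{eq:rho} gives $\rho\le1+\eps$. All these quantities depend only on $k$, $r$, and $\eps$.

\emph{The field.} Put $d=\lceil n/(2wr\mu)\rceil$. Let $\K=E(\gamma)$ be an extension of degree $d+c$, and let $m=|\K|$. Then $\log_2m=w(d+c)\log_2p$, which lies in the stated range. Define
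\[
\Sigma=\operatorname{span}_E\{1,\gamma,\dots,\gamma^{d-1}\},
\qquad
\Sigma'=\operatorname{span}_E\{1,\gamma,\dots,\gamma^{d+c-2}\}.
\]
Their codimensions are $c$ and $1$.

\emph{Digits.} Fix a basis $\omega_1,\dots,\omega_w$ of $E$ over $\F_p$. Every $\xi\in\K$ has a unique expansion
\[
\xi=\sum_{\nu=1}^w\ \sum_{j<d+c}\xi_{\nu j}\,\omega_\nu\gamma^j
\qquad\text{with integer digits }0\le\xi_{\nu j}<p .
\]
For $(\xi,\eta)\in\K^2$, let $[\xi,\eta]$ be the tuple of the $2w$ integer polynomials $\sum_j\xi_{\nu j}T^j$ and $\sum_j\eta_{\nu j}T^j$. Call $(\xi,\eta)$ \emph{small} if $\xi,\eta\in\Sigma$ and all their digits are less than $2^\mu$.

A list of $r$ small pairs $(x_b,y_b)$, $0\le b<r$, has $2wdr$ free digits of $\mu$ bits each. This is at least $n$ bits. We read the first $n$ bits as an assignment, so every assignment is represented.

\emph{The formula as a polynomial.} Choose a prime $P=n^{O(1)}$ larger than $p$ and larger than the number of clauses. Regard $z_b=[x_b,y_b]$ as a row over $\F_P$, with $g=2w$ components. A clause depends on at most $k$ digits, each taking $2^\mu$ values. By interpolation, the indicator that it is violated is a polynomial in those digits of degree at most $D$. Let $Q$ be the sum of these polynomials. On small pairs, $Q$ is the number of violated clauses. Apply Lemma~\ref{lem:shift} to obtain $f_0,\dots,f_{K-1}$.

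\emph{Shifted sums as linear forms.} For $0\le h<K$, define
\[
L_h(a)=\sum_{b=0}^{r-1}\gamma^{hb}a_b .
\]
Since $hb\le(K-1)(r-1)\le c-1$, we have $L_h(\Sigma^r)\subseteq\Sigma'$. Moreover, if all the pairs $(x_b,y_b)$ are small, then
\begin{equation}
\label{eq:nocarry}
[L_h(x),L_h(y)]=\sum_{b=0}^{r-1}T^{hb}\,[x_b,y_b]
\end{equation}
over the integers. Indeed, the right side has degree less than $d+c$, and its coefficients are less than $r2^\mu<p$. So no reduction takes place, either modulo $p$ or modulo the minimal polynomial of $\gamma$. Reading \eqref{eq:nocarry} modulo $P$ gives the shifted sum $\sigma_h$ of \eqref{eq:shift}.

\emph{The tests.} For each $(\tau_0,\dots,\tau_{K-1})\in\F_P^K$ with $\sum_h\tau_h=\tau$, form a line system with the following $\theta$ tests.
\begin{itemize}[leftmargin=1.6em,itemsep=0.15em]
\item For each $b<r$, take the form $a\mapsto a_b$, with $A$ the set of small pairs.
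\item For each $h<K$, take the form $L_h$, with
\[
A=\bigl\{(\xi,\eta):\ f_h\bigl([\xi,\eta]\bmod P\bigr)=\tau_h\bigr\}.
\]
Here $f_h$ ignores any coefficient beyond the possible degree of $\sigma_h$.
\end{itemize}
A solution consists of small pairs and satisfies $Q=\sum_h\tau_h=\tau$ in $\F_P$. As $P$ exceeds the number of clauses, its assignment violates exactly $\tau$ clauses. Conversely, encode an assignment that violates exactly $\tau$ clauses by small pairs. They solve the system with $\tau_h=f_h(\sigma_h)$.

Apply Algorithm~\ref{alg:family} to each of these $P^{K-1}=n^{O(1)}$ systems. Theorem~\ref{thm:family} gives (i)--(iii).

\emph{Running time.} Exhaustive search constructs $\K$ and $\mathcal D$ in time $m\,n^{O(1)}$. The map $\pi$ reads the top $c$ coordinates over $E$ of each entry and consults a table of constant size. Each of the $N\Delta\le2m^{r+2}$ labels of a family therefore takes time $n^{O(1)}$.
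\end{proof}

Since $(1-\eps)(1+\eps)<1$, each of these families satisfies
\begin{equation}
\label{eq:gap}
m>(1-\eps)\max\{\Delta,\sqrt M\}.
\end{equation}
They are therefore valid inputs to $\Gap_\eps$.

\section{Lower Bounds for Algorithms and Certificates}

\subsection{Subquadratic Algorithms}

The main theorem holds under an assumption weaker than SETH, namely that Max-$k$-SAT needs essentially exhaustive search as $k$ grows.

\begin{theorem}[Quadratic lower bound]
\label{thm:time}
Let $0<\eps\le1/2$ and $C\ge0$. Suppose $\Gap_\eps$ can be solved in time $O(N^{2-\eps}M^C)$. Then, for every fixed $k$, Max-$k$-SAT on $n$ variables can be solved in time $O(2^{(1-\eps/4)n})$. In particular, SETH fails. The same implication holds for bounded-error randomized algorithms.
\end{theorem}

\begin{proof}
Run Theorem~\ref{thm:reduction} for every $\tau$, and apply the assumed algorithm to each resulting family. By \eqref{eq:gap}, this finds the least number of clauses violated by an assignment. If the algorithm is randomized, repeat each call $O(n)$ times and take the majority answer. The total time is
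\[
n^{O(1)}\Bigl(m^{r+2}+m^{(r+1)(2-\eps)+2C}\Bigr).
\]
Its base-two logarithm is at most $\lambda_rn+O(\log n)$, where
\[
\lambda_r=\frac{1+1/r}{2r}\,\max\bigl\{r+2,\ (r+1)(2-\eps)+2C\bigr\}.
\]
As $r\to\infty$, we have $\lambda_r\to1-\eps/2$. Choose $r$, depending only on $\eps$ and $C$, so that $\lambda_r<1-\eps/4$.
\end{proof}

\begin{corollary}[Optimality of greedy]
Assume SETH, and fix $0<\eps\le1/2$ and $C\ge0$. Neither of the following can guarantee ratio $(1-\eps)\Delta$, or ratio $(1-\eps)\sqrt M$, on all banded families with sufficiently large $\Delta$:
\begin{enumerate}[label=(\roman*),itemsep=0.15em]
\item an algorithm running in time $O(N^{2-\eps}\Delta^C)$, and in particular one running in time $O(I^{2-\eps})$;
\item a data structure that starts empty and supports vertex insertions in amortized time $O(N^{1-\eps}\Delta^C)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Such a data structure yields such an algorithm. On the families of Theorem~\ref{thm:reduction}, \eqref{eq:gap} shows that the algorithm returns at least two vertices exactly when $\alpha=m$. Since $\Delta\le M$, the proof of Theorem~\ref{thm:time} applies.
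\end{proof}

By contrast, a maximal feasible set, which has ratio $\Delta$, can be maintained under both insertions and deletions in expected amortized time $O(\Delta^2)$ \cite{as}.

\subsection{Upper-Bound Certificates}

A \emph{certificate system} is a deterministic verifier that reads a family $\B$, a number $U$, and an auxiliary string. It accepts only if $\alpha(\B)\le U$. We place no limit on the time needed to find the string. The closed-form, puncturing, and covering bounds of \cite{wucong} are examples of such certificates.

\begin{theorem}[Optimality of the covering certificate]
\label{thm:cert}
Assume NSETH, and fix $0<\eps\le1/2$ and $C\ge0$. For every certificate system running in time $O(N^{2-\eps}M^C)$, there are banded families with $\alpha=1$ and arbitrarily large $\Delta$ for which no bound $U\le(1-\eps)\Delta$ is accepted.
\end{theorem}

\begin{proof}
Suppose not. Given a $k$-CNF formula on sufficiently many variables, apply Theorem~\ref{thm:reduction} with $\tau=0$. For each family, guess a bound $U\le(1-\eps)\Delta$ and an auxiliary string, and run the verifier.

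If the formula is unsatisfiable, every family has $\alpha=1$, so all the guesses can succeed. If it is satisfiable, some family has $\alpha=m>(1-\eps)\Delta$, and every guess for that family fails. The calculation in Theorem~\ref{thm:time} bounds the nondeterministic running time by $O(2^{(1-\eps/4)n})$ for every $k$. This contradicts NSETH.
\end{proof}

\subsection{Streaming Algorithms}

In the streaming model, vertices arrive one at a time together with their incidence lists. Keeping each vertex that conflicts with no kept vertex gives ratio $\Delta$ in one pass, with $O(M\log(NM))$ bits.

We use the following bound for multiparty disjointness \cite{bjks}. Each of $s$ players holds a subset of an $n$-element set. The subsets are promised either to be pairwise disjoint, or to have one element in common and be otherwise pairwise disjoint. Any randomized protocol that distinguishes these cases with probability $2/3$ communicates $\Omega(n/s^2)$ bits. The proof below follows Nisan's reduction \cite{nisan}, with Theorem~\ref{thm:cover} in place of random partitions.

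\begin{theorem}[Unconditional streaming bound]
\label{thm:stream}
Fix $0<\eps\le1/2$. The following holds for infinitely many $N$. Suppose a randomized streaming algorithm solves $\Gap_\eps$ with probability $2/3$ on all inputs with at most $N$ vertices and at most $N^\eps$ blocks. Then its number of passes times its number of memory bits is at least $N^{1-\eps}$.
\end{theorem}

\begin{proof}
Fix an integer $\kappa>6/\eps$, and apply Theorem~\ref{thm:cover} with $u$ large. Then $J+1\le(1+\eps)s$, and there are $n=s^{(\kappa+1)/2}$ words. Put $N=2n$.

Index the players by $\F_s$. Player $i$ holds a set $X_i$ of words and contributes the vertex $(i,\phi)$ for each $\phi\in X_i$. One band labels this vertex by $i$, and band $j$ labels it by $i+t_j(\phi)$. There are at most $n+s\le N$ vertices. Also $\Delta=J+1$ and $M\le s(J+1)\le N^\eps$.

If the sets $X_i$ are pairwise disjoint, any two distinct vertices have different words. They conflict by the difference-cover property, so $\alpha\le1$. If all the sets contain a word $\phi$, the vertices $(i,\phi)$ form a feasible set. Its size is $s>(1-\eps)\max\{\Delta,\sqrt M\}$.

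The players simulate the algorithm by sending its memory state $s$ times per pass. Hence passes times memory is $\Omega(n/s^3)$. Since $s^3=n^{6/(\kappa+1)}$ and $6/(\kappa+1)<\eps$, this exceeds $N^{1-\eps}$ for large $u$.
\end{proof}

\section{Algorithmic Interpretation and Complexity}

We now check that the exponent $2$ cannot be raised, and identify inputs to which the barrier does not apply.

For the ratio in terms of $M$, run greedy. If it returns at least two vertices, Proposition~\ref{prop:greedy} gives ratio $\sqrt{M/2}$. Otherwise $\alpha\le\sqrt M$, and examining all pairs finds a feasible set of size $\min\{\alpha,2\}$. So for $M\ge2$, ratio $\sqrt{M/2}$ is attainable in time $O(N^2\Delta)$.

For the ratio in terms of $\Delta$, we use the standard exchange of one vertex for two \cite{hs}, arranged in phases.

\begin{algorithm}[Phased exchange]
\label{alg:exchange}
Start with a maximal feasible set $R$ and repeat the following phase.
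\begin{enumerate}[leftmargin=1.6em,itemsep=0.15em]
\item For $v\in R$, let $F_v$ be the set of vertices that conflict with $v$ and with no other member of $R$. Call $v$ \emph{light} if $|F_v|\le2\Delta N/|R|$. Put $R'=R$.
\item Process the light vertices in turn. For each one, consider the members of $F_v$ that conflict with no vertex inserted earlier in this phase. If two of them do not conflict with each other, replace $v$ in $R'$ by these two.
\item If at most $|R|/(6\Delta)$ exchanges were made, output $R$. Otherwise replace $R$ by a maximal feasible extension of $R'$.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Half the greedy ratio in quadratic time]
\label{prop:exchange}
Algorithm~\ref{alg:exchange} has ratio $\Delta/2+1$. It can be implemented in time
\[
N\cdot\min\{N/\alpha,\ 2^\Delta\}\cdot(\Delta\log N)^{O(1)} .
\]
\end{proposition}

\begin{proof}
Exchanges preserve feasibility. Consider the last phase, and suppose it makes $t\le|R|/(6\Delta)$ exchanges. Let $O$ be optimal, and put $O_1=O\cap\bigcup_vF_v$. Any vertex conflicts with at most $\Delta$ members of $O$.

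The sets $F_v$ are disjoint, so at most $|R|/(2\Delta)$ members of $R$ are not light. Their sets $F_v$ contain at most $|R|/2$ members of $O_1$. At most $3t\Delta\le|R|/2$ members of $O_1$ conflict with an exchanged or inserted vertex. Among the remaining members of $O_1$, each $F_v$ contains at most one, since otherwise $v$ would have been exchanged. Hence $|O_1|\le2|R|$. By maximality, every member of $O\setminus O_1$ conflicts with at least two members of $R$. Therefore
\[
2|O|-|O_1|\le\Delta|R|,
\]
which gives the ratio.

Initially $|R|\ge\alpha/\Delta$. Every phase except the last multiplies $|R|$ by at least $1+1/(6\Delta)$, so there are $O(\Delta\log(2\Delta))$ phases. Apart from the search for pairs, a phase takes time $O(I)$. Direct search examines at most
\[
\sum_{v\text{ light}}|F_v|^2\le\frac{2\Delta N^2}{|R|}\le\frac{2\Delta^2N^2}{\alpha}
\]
pairs. Alternatively, for each subset of each candidate's incidence list, count the candidates lying in all blocks of that subset. Inclusion--exclusion then gives the number of nonconflicting partners of every candidate. This costs $2^\Delta(\Delta\log N)^{O(1)}$ per candidate.
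\end{proof}

The proposition limits the scope of Theorem~\ref{thm:time} in two ways. First, the polynomial dependence on $\Delta$ allowed there cannot be replaced by $2^\Delta$. The theorem thus concerns the growth of the running time with $\Delta$, and it gives no lower bound for a fixed number of bands. Second, if a constant fraction of the vertices can be retained, ratio $\Delta/2+1$ is attainable in time $N(\Delta\log N)^{O(1)}$. Our hard instances are worst-case banded families, and we do not claim that MinHash produces them from natural corpora.

\section{Conclusion}

Under SETH, quadratic time is the threshold for improving the greedy guarantees $\Delta$ and $\sqrt M$ by any constant factor. Under NSETH, no certificate checkable below that threshold improves the covering factor $\Delta$ by a constant factor. The streaming analogue holds unconditionally.

Three questions remain open here. Our instances have $\Delta=N^\delta$ for arbitrarily small $\delta>0$, while the barrier disappears for $\Delta=o(\log N)$; it is natural to ask whether it holds for polylogarithmic $\Delta$. We also do not know how much time is needed to move from ratio $\Delta/2$ down to the polynomial-time threshold. Finally, Theorem~\ref{thm:cover} raises a question about designs: how many columns can a strength-two covering array on $s$ symbols have when it has only $(1+o(1))s^2$ rows?

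\end{document}
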